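# SHARED TASK DIFFICULTY CAN RESTORE TEST-TIME SCALING UNDER STRATEGIC PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time scaling laws convert computation into accuracy, but users spend money, and providers decide how much computation it buys. When models fail independently, equilibrium prices can absorb every increase in a user's budget. We determine what the budget buys when models find the same tasks hard. A buyer with a perfect verifier spends a budget $B$ on $m\ge2$ providers, which have positive serving costs and set unit prices. Suppose task difficulties follow a joint power law with strict positive dependence and satisfy a regularity condition. Then, in every correlated equilibrium, the failure rate is $B^{-K/\eta+o(1)}$ with probability tending to one as $B\to\infty$. Here $K$ is the exponent under at-cost pricing, and $\eta\ge1$ is the decay exponent of the second-best model's success rate on unsolved tasks. Within this class, an upgrade can lower the equilibrium exponent only if its provider is the sole leader afterwards. For two models with full-support, regularly varying success rates and a nondegenerate Gaussian copula, we compute the exponent at every nonzero correlation. Every sufficiently small positive correlation gives the full at-cost exponent, and every negative correlation gives exponent zero.

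## 1 INTRODUCTION

Repeated sampling with verification often reduces a language model's failure rate as a power of the number of samples (Brown et al., 2024; Schaeffer et al., 2025). At fixed prices, the same power law relates failure to spending. Whether users obtain this law depends on how providers respond to larger budgets.

Anonymous (2027) showed that users may obtain none of it. With independent models and zero serving costs, each provider's pure-equilibrium quantity maximizes $xf'(x)$, where $f$ is its negative log failure probability. The budget does not appear in this condition, and a better model can lower equilibrium accuracy. Both effects persist at small positive costs. The characterization needs independence, however, and real models fail on overlapping tasks (Kim et al., 2025; Chen, 2026). That paper treats dependent models numerically. We ask how equilibrium accuracy scales with spending when models are dependent.

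Our main result is an equilibrium scaling law. Give every model $n$ calls, and suppose a fraction $n^{-K}$ of tasks remains unsolved. Suppose the second-best model has mean success rate $n^{-\eta}$ on those tasks. Under strict positive dependence and the tail conditions of Section 2, every equilibrium has, with probability tending to one,

$$\text{computation}=B^{1/\eta+o(1)},\qquad \text{failure rate}=B^{-K/\eta+o(1)}.$$

If two models are comparably useful on the remaining tasks, then $\eta=1$ and strategic pricing costs nothing in the exponent. Otherwise one provider leads, and it sells only enough computation to push the runner-up's success rate down to about $1/B$.

We make three contributions. First, we prove this law for any fixed number $m\ge2$ of providers and all correlated equilibria, without a parametric model of demand. Second, within the same class, we show that only an upgrade ending in sole leadership can reduce the exponent, and we give a tight floor on the result. Third, we solve the Gaussian-copula duopoly with full-support, regularly varying marginals at every nonzero correlation. Independence is a critical point: arbitrarily weak positive correlation restores the at-cost exponent, while arbitrarily weak negative correlation keeps purchases bounded in probability.

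## 2 Problem Formulation

**Failure Curves.** We use the market of Anonymous (2027) without its independence assumption. A random task has success rates $\Lambda\in(0,\infty)^m$, with all moments finite. Under a perfect verifier, a bundle of computation $x\in\mathbb R_+^m$ fails with probability $F(x)$, where

$$F(x)=\mathbb E[e^{-\Lambda\cdot x}],\qquad f=-\log F,\qquad H_j(x)=x_j\partial_jf(x),\qquad S=\sum_jH_j. \tag{1}$$

The function $f$ is smooth, increasing and concave, with $f(0)=0$. Hence $S\le f$. The derivative $\partial_jf(x)$ is the mean of $\Lambda_j$ over the tasks that $x$ leaves unsolved.

**Buyer and Providers.** Provider $j$ has a fixed serving cost $c_j>0$ and quotes a unit price $p_j\ge c_j$. Prices may be uncapped, or capped at any level of at least $B^2$. The buyer chooses $x(p)$ to maximize $f(x)$ subject to $p\cdot x\le B$, with any measurable tie-breaking rule. The budget binds, and the optimality conditions give

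$$\partial_jf(x)\le \frac{p_jS(x)}{B}\ \text{ with equality if }x_j>0,\qquad s_j:=\frac{p_jx_j}{B}=\frac{H_j(x)}{S(x)}. \tag{2}$$

Profit is $\pi_j=(p_j-c_j)x_j$. A *correlated equilibrium* is a distribution of prices such that $\mathbb E\,\pi_j(p)\ge\mathbb E\,\pi_j(q(p_j),p_{-j})$ for every $j$ and every measurable rule $q$ for changing its price. Pure and mixed Nash equilibria are special cases. If prices are capped and $\Lambda$ is not concentrated on a hyperplane, demand is continuous and a mixed equilibrium exists (Glicksberg, 1952).

**Cross-Model Dependence.** Let $Y_j=\log^+(1/\Lambda_j)$ be the task's difficulty for model $j$. Vector inequalities, maxima $\vee$ and minima $\wedge$ are coordinatewise.

**(A1) Joint power law.** There is $I:\mathbb R_+^m\to[0,\infty]$, with compact sublevel sets and finite at some strictly positive point, such that for all Borel $A\subseteq\mathbb R^m_+$,

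$$-\inf_{\operatorname{int}A}I\le\liminf_{t\to\infty}\tfrac1t\log\mathbb P(Y/t\in A)\le\limsup_{t\to\infty}\tfrac1t\log\mathbb P(Y/t\in A)\le-\inf_{\operatorname{cl}A}I .$$

Thus tasks with rates near $(n^{-a_1},\dots,n^{-a_m})$ have frequency about $n^{-I(a)}$. This is the tail large deviation principle of de Valk (2016). Rescaling $t$ shows that $I$ is homogeneous of degree one, and compactness then gives $I(a)>0$ for $a\neq0$.

**(A2) Strict positive dependence.** The function $I$ is submodular: $I(a\vee b)+I(a\wedge b)\le I(a)+I(b)$. Also, $I(a+b)<I(a)+I(b)$ whenever $a,b$ are linearly independent and $I(a),I(b)<\infty$.

Submodularity holds whenever $\Lambda$ has an affiliated density, by applying the set inequality of Karlin and Rinott (1980) to small boxes. For smooth $I$, it already implies the weak form of the second inequality (Choquet, 1954). Independent power laws give a linear $I$, which fails only strictness. Under (A1) and (A2), $I$ is convex.

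Define

$$\Phi(v)=\min_{a\ge v}I(a),\qquad \eta_j(v)=\min_{a\ge v}\,[I(a)+a_j]-\Phi(v). \tag{3}$$

A sequence of bundles $x$ has *growth rate* $v$ at scale $t\to\infty$ if $t^{-1}\log^+x_j\to v_j$ for every $j$. We show below that $f(x)/t\to\Phi(v)$ along such a sequence. The last assumption allows this limit to be differentiated.

**(A3) Regularity.** Along any sequence with growth rate $v\ne0$, the vectors $H(x)$ are bounded and each limit point $g$ is a subgradient of $\Phi$ at $v$. Equivalently, $g\cdot v=\Phi(v)$ and $g\cdot w\le\Phi(w)$ for all $w\ge0$.

For one model, (A3) says that the log-log slope of the failure curve converges. It follows from (A1) and (A2) whenever $\log\Lambda$ has a log-concave density (Appendix D). Section 4 and Appendix D verify all three assumptions for Gaussian copulas with positive partial correlations and for a common difficulty factor.

## 3 Equilibrium Analysis

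### 3.1 The Equilibrium Scaling Law

Put $K=\Phi(\mathbf 1)$ and $\eta_j=\eta_j(\mathbf 1)$. By Lemma 2 below, these numbers describe equal sampling from all models:

$$F(n\mathbf 1)=n^{-K+o(1)},\qquad \partial_jf(n\mathbf 1)=n^{-\eta_j+o(1)}. \tag{4}$$

At-cost pricing therefore gives failure rate $B^{-K+o(1)}$. Let $\eta$ be the second smallest of $\eta_1,\dots,\eta_m$, counted with multiplicity.

**Theorem 1 (Equilibrium scaling law).** *Assume (A1) and (A2), and assume (A3) if $\eta=1$. For every sequence of budgets $B\to\infty$ and every choice of correlated equilibria,*

$$\frac{-\log F(x(p))}{\log B}\longrightarrow\frac K\eta,\qquad \frac{\log\sum_jx_j(p)}{\log B}\longrightarrow\frac1\eta \tag{5}$$

*in probability over the equilibrium prices.*

Sections 3.2 and 3.3 give the proof. Both use the following lemma, proved in Appendix A.

**Lemma 2 (Tail asymptotics).** *Assume (A1) and (A2).*

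*(a) $\Phi$ is finite, continuous, nondecreasing, homogeneous, convex and submodular. For $v\ne0$, $\Phi(v)$ is positive and has a unique minimizer in (3). Each $\eta_j(\cdot)$ is continuous, homogeneous and nondecreasing, with $\eta_j(v)\ge v_j$.*

*(b) If $x$ has growth rate $v$ at scale $t$, then $f(x)/t\to\Phi(v)$ and $t^{-1}\log\partial_jf(x)\to-\eta_j(v)$.*

Let $a^*$ attain $\Phi(\mathbf 1)$. This is the typical difficulty profile of a task that survives equal sampling. Homogeneity gives $\min_ja_j^*=1$. From (3) and uniqueness,

$$1\le\eta_j\le a_j^*,\qquad \eta_j=1\iff a_j^*=1. \tag{6}$$

We call the market *contested* if $\eta=1$. Otherwise exactly one provider has $\eta_j=1$. We call it the *leader* and the others *followers*.

Write $L=\log B$. Every sequence of budgets $B\to\infty$ and price vectors has a subsequence on which $L^{-1}\log^+(B/p_j)\to u_j$ for all $j$ and demand has a growth rate $v$ at scale $L$. We call $u$ the limiting *purchasing power*. Demand satisfies $x_j\le B/p_j$ and is at least as good as equal spending. Hence

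$$v\le u\le\mathbf 1,\qquad f(x(p))/L\to\Phi(v)=\Phi(u). \tag{7}$$

### 3.2 Contested Markets

Suppose $\eta=1$. The price $B^{1-\theta}$, for fixed $\theta<1$, has a profit margin tending to one. Providers can therefore cut prices deeply at negligible expense. We show that if the buyer's exponent were below $K$, the shares available through such cuts would add up to more than the whole budget.

For a set $T$ of providers with indicator $\mathbf 1_T$, and $u$ positive on $T$, define the left derivative

$$D_T(u)=\lim_{\varepsilon\downarrow0}\frac{\Phi(u)-\Phi(u-\varepsilon\mathbf 1_T)}{\varepsilon}.$$

By convexity, each of these quotients is at most $D_T(u)$. Write $D_j=D_{\{j\}}$ and $D_\emptyset=0$.

**Lemma 3 (Share bound).** *Along any sequence with limiting purchasing power $u$, positive on $T$, we have $\liminf\sum_{j\in T}s_j\ge D_T(u)/K$.*

*Proof.* We may assume $T\neq\emptyset$. Pass to any subsequence on which demand has a growth rate $v$. By (7), $v\neq0$, so by (A3) we may also assume $H(x)\to g$. Then $0<g\cdot\mathbf 1\le K$, and (2) gives $s\to g/(g\cdot\mathbf 1)$.

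If $g_j>0$, provider $j$ has a positive limiting share, so $v_j=u_j$. Thus $g\cdot u=g\cdot v=\Phi(u)$. Since $\Phi(u-\varepsilon\mathbf 1_T)\ge g\cdot(u-\varepsilon\mathbf 1_T)$, we obtain $D_T(u)\le\sum_{j\in T}g_j$. □

For $u\in[0,1]^m$, let $T=\{j:u_j=1\}$ and set

$$\gamma_j=D_j(1,u_{-j}),\qquad \Gamma(u)=D_T(u)+\sum_{j\notin T}\gamma_j. \tag{8}$$

The first term bounds the current share of the providers that are already cheap. The other terms bound what each remaining provider could obtain by becoming cheap.

**Lemma 4 (Excess shares).** *In a contested market, $\Gamma(u)\ge K$. Equality implies $\Phi(u)=K$.*

*Proof.* If $u=\mathbf 1$, homogeneity gives $\Gamma(u)=K$. Otherwise fix $h\notin T$. Let $\phi(r)=\Phi(r,\mathbf 1_{-h})$, with $r$ in coordinate $h$, and let $\phi'$ be its left derivative. Fix $r\in(u_h,1]$ and put $w=(r,\mathbf 1_{-h})$. Choose $\varepsilon>0$ so small that $(1-\varepsilon)w_j\ge u_j$ for all $j\notin T$.

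Move from $(1-\varepsilon)w$ to $w$ by raising first the block $T$, then each $j\notin T\cup\{h\}$ in turn, and finally $h$. By homogeneity, $\Phi$ increases by $\varepsilon\phi(r)$ in total. At every step before the last, the coordinates held fixed are at least as large as in $u$. Submodularity therefore bounds the first increment by $\varepsilon D_T(u)$ and the increment for $j$ by $\varepsilon\gamma_j$. The last increment is at most $\varepsilon r\phi'(r)$. This proves the final inequality in

$$K-\gamma_h\ \le\ K-\phi'(1)\ \le\ \phi(r)-r\phi'(1)\ \le\ \phi(r)-r\phi'(r)\ \le\ \Gamma(u)-\gamma_h. \tag{9}$$

The first inequality follows from submodularity, and the middle two from convexity. Hence $\Gamma(u)\ge K$.

Suppose equality holds. Then (9) makes $\phi$ affine with slope $\gamma_h$ on $(u_h,1]$. Assume $\gamma_h>0$, take $r\in(u_h,1)$, and let $b$ attain $\phi(r)$ in (3). Then $I(b)<I(a^*)$ and

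$$I(a^*+b)\ge2\phi\big(\tfrac{1+r}2\big)=I(a^*)+I(b).$$

By (A2), $b=\lambda a^*$ with $\lambda<1$. This gives $a_j^*>1$ for all $j\ne h$, contradicting $\eta=1$. So $\gamma_h=0$ for every $h\notin T$. Submodularity and convexity now yield

$$0\le K-\Phi(u)\le\sum_{h\notin T}\big[\Phi(1,u_{-h})-\Phi(u)\big]\le\sum_{h\notin T}\gamma_h=0.\qquad\square$$

*Proof of Theorem 1 when $\eta=1$.* It suffices to prove (5) along a subsequence of any given sequence of equilibria. Reciprocal prices, the quantities $L^{-1}\log^+(B/p_j)$, and shares lie in a compact set. Pass to a subsequence on which they converge jointly in law. By Skorokhod's representation theorem, we may assume that they converge almost surely. Denote the random limiting purchasing power and shares by $u$ and $s$.

Take $\theta\in(0,1)$ that is not an atom of $u_j$. Let provider $j$ quote $B^{1-\theta}$ whenever its recommended price is higher. Its current profit is at most its revenue, and its margin after deviating tends to one. The equilibrium inequality, Lemma 3 and Fatou's lemma give

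$$\mathbb E[s_j;\,u_j<\theta]\ge\mathbb E[D_j(\theta,u_{-j});\,u_j<\theta]/K.$$

Left derivatives of convex functions are left-continuous. Letting $\theta\uparrow1$ therefore gives $\mathbb E[s_j;u_j<1]\ge\mathbb E[\gamma_j;u_j<1]/K$. Lemma 3 also gives $\sum_{j\in T}s_j\ge D_T(u)/K$ almost surely. Adding these bounds,

$$1=\mathbb E\sum_js_j\ \ge\ \mathbb E\,\Gamma(u)/K. \tag{10}$$

By Lemma 4, $\Phi(u)=K$ almost surely. Equation (7) gives the first limit in (5). It also gives the second, because $K=\Phi(v)\le K\max_jv_j$. □

The proof extends to finitely many buyers who face common prices and have different task distributions. Suppose buyer $i$ has budget $b_iB$, with fixed $b_i>0$ summing to one, and a contested market satisfying (A1)–(A3). Weighting shares by $b_i$ turns (10) into $1\ge\mathbb E\sum_ib_i\Gamma^i(u)/K^i$. Each buyer then obtains its own at-cost exponent $K^i$.

### 3.3 Markets with a Leader

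Suppose $\eta>1$, and let provider 1 be the leader. The followers receive a vanishing share of the budget, and the rate at which it vanishes determines the leader's price. Appendix B proves the following facts.

**Lemma 5 (The strongest follower).**

*(a) $I(a)\ge Ka_1$ for all $a$.*

*(b) If $h\ne1$ and $0<r\le a_1$, then $I(a)+\max(a_h,r)\ge r(K+\eta)$.*

*(c) For every $r\in[0,1)$, some $k\ne1$ has $\eta_k(r,1,\dots,1)<\eta$.*

*Proof of Theorem 1 when $\eta>1$.* We first show that the leader can secure almost all of the budget without selling much more than $B^{1/\eta}$. We then show that selling much less would let a follower earn more than the leader leaves behind.

*Step 1: the leader's guarantee.* Fix $r\in(1/\eta,1)$ and let $p_1=B^{1-r}$. We claim that for large $B$, each follower has revenue at most $B^r$, whatever prices the followers quote.

Suppose follower $h$ exceeds this revenue along a sequence, and take $u,v$ as in (7). By (6), $\max(v_1,1/\eta)\,a^*\ge v$. Together with Lemma 5(a), this gives

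$$Kr\le\Phi(u)=\Phi(v)\le K\max(v_1,1/\eta).$$

Hence $v_1=r$ and $\Phi(v)=Kr$. The point $ra^*$ shows that $\eta_1(v)=r$, so $S\ge H_1=B^{o(1)}$.

Since $x_h>0$ and $p_h\ge c_h$, condition (2) gives $\partial_hf\ge B^{-1+o(1)}$. Thus $\eta_h(v)\le1$. Let $a\ge v$ attain the minimum defining $\eta_h(v)$. Then $I(a)+a_h\le Kr+1<r(K+\eta)$, and Lemma 5(b) forces $I(a)+r\ge r(K+\eta)$. Therefore

$$s_h\le B^{v_h-\eta_h(v)+o(1)}\le B^{Kr-I(a)+o(1)}\le B^{r-r\eta+o(1)}.$$

As $r\eta>1$, the revenue $Bs_h$ is $o(B^r)$, a contradiction.

The leader's serving cost at this price is at most $c_1B^r$, so it can guarantee profit $B-(m+c_1)B^r$. Total profit is $B-\sum_jc_jx_j$. Letting $r\downarrow1/\eta$, every equilibrium satisfies

$$\mathbb E\Big[\sum_jc_jx_j+\sum_{h\ne1}\pi_h\Big]\le B^{1/\eta+o(1)}. \tag{11}$$

*Step 2: a follower's deviation.* Fix $\varepsilon\in(0,1/\eta)$. By Lemma 5(c), homogeneity and continuity, there are a follower $k$ and $\delta>0$ such that

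$$\eta_k(w)<1-\delta,\qquad w=\big(\tfrac1\eta-\varepsilon,\ \tfrac1\eta+\delta,\dots,\tfrac1\eta+\delta\big).$$

Put $y=B^{w_k}$, and note that $y\le B^{1-\delta}$ because $w_k\le\eta_k(w)$. Let $\mathcal E$ be the event that $x_j(p)\le B^{w_j}$ for all $j$. Fix $p\in\mathcal E$, write $x=x(p)$, and let $V(q)$ be the buyer's optimal value of $f$ at prices $(q,p_{-k})$. The estimates below are uniform over $\mathcal E$, since Lemma 2(b) applies to every sequence.

Monotonicity of $\eta_k(\cdot)$ gives $\partial_kf(x+ye_k)\ge B^{\delta-1}$ for large $B$. When $q=2c_k$, the bundle $x+ye_k$ costs at most $B+4c_ky$. Multiplying it by $1-4c_ky/B$ makes it affordable. Since $f$ is concave, $f(0)=0$, and $f=O(L)$ on these bundles,

$$V(2c_k)\ge f(x)+yB^{\delta-1}-O(Ly/B)\ge f(x)+2y/B.$$

When $q=B^2$, the buyer takes at most $1/B$ from provider $k$. Deleting that purchase leaves a bundle affordable at $p$. It reduces $f$ by at most $B^{-1+o(1)}$, because $\eta_k(\cdot)\ge0$. Thus $V(B^2)\le f(x)+y/B$.

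The function $V$ is a maximum over spending shares of an objective whose derivative in $\log q$ is $-H_k$, which is bounded on this price interval. The envelope theorem (Milgrom and Segal, 2002) expresses the change in $V$ as the integral of this derivative at optimal bundles. Since $H_k=Ss_k$ and $S\le f\le CL$ for a constant $C$,

$$\frac yB\le V(2c_k)-V(B^2)\le CL\int_{2c_k}^{B^2}s_k(q,p_{-k})\,\frac{dq}q. \tag{12}$$

Let provider $k$ ignore its recommendation and draw $\log q$ uniformly from $[\log 2c_k,2L]$. Its margin is at least one half. By (12), its expected profit is at least $\mathbb P(\mathcal E)\,y/(6CL^2)$ for large $B$. Comparison with (11) gives $\mathbb P(\mathcal E)\le B^{-\delta+o(1)}$.

*Step 3: conclusion.* By (11) and Markov's inequality, for every $\delta'>0$ all quantities are at most $B^{1/\eta+\delta'}$ with probability tending to one. Since $\mathbb P(\mathcal E)\to0$, we also have $x_1>B^{1/\eta-\varepsilon}$ with probability tending to one. The bounds $Kv_1\le\Phi(v)\le K\max_jv_j$ now give (5). □

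These deviations ignore the recommended prices, so this case also covers coarse correlated equilibria.

### 3.4 Model Improvement and the Equilibrium Exponent

An *upgrade* of provider $j$ replaces $\Lambda_j$ by a rate that is at least as large on every task and leaves the other rates unchanged. Tildes denote the new market.

**Theorem 6 (Upgrades).** *Consider upgrades for which both markets satisfy the hypotheses of Theorem 1.*

*(a) If $j$ is not the leader of the new market, then $\tilde K/\tilde\eta\ge K/\eta$.*

*(b) If $j$ is its leader, then $\tilde K/\tilde\eta\ge\Phi(\mathbf 1-e_j)$, the exponent obtained by buying only the rivals' models at cost.*

*(c) The exponent can fall, and (b) is tight. For every $\kappa>0$ and $\rho\in(0,1)$, some duopoly has equilibrium exponent $2\kappa/(1+\rho)$, has $\Phi(\mathbf 1-e_1)=\kappa$, and admits upgrades of provider 1 that bring the exponent arbitrarily close to $\kappa$.*

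*Proof.* An upgrade gives $\tilde K\ge K$, which proves (a) if $\tilde\eta=1$. Suppose instead that the new leader is $i\ne j$. Its marginal distribution is unchanged, so Lemma 5(a) gives $\tilde K=\tilde\Phi(e_i)=\Phi(e_i)\le K$. Thus $\tilde K=K$. Choose $h\ne i$ with $\eta_h\le\eta$. Since $\lambda e^{-n\lambda}\le\min(\lambda,1/n)$,

$$n^{-K-\eta_h+o(1)}=\mathbb E[\Lambda_he^{-n\mathbf 1\cdot\Lambda}]\le\mathbb E[\min(\tilde\Lambda_h,1/n)\,e^{-n\tilde\Lambda_i}].$$

By the upper-bound argument in Appendix A, the right side decays with exponent at least $\min_{a_i\ge1-\varepsilon}[\tilde I(a)+\max(a_h,1)]$ for every $\varepsilon\in(0,1)$. Lemma 5(b) bounds this minimum below by $(1-\varepsilon)(\tilde K+\tilde\eta)$. Hence $\tilde\eta\le\eta$, proving (a).

For (b), equation (6) gives $\tilde a^*/\tilde\eta\ge\mathbf 1-e_j$. Therefore $\tilde K/\tilde\eta\ge\tilde\Phi(\mathbf 1-e_j)=\Phi(\mathbf 1-e_j)$. Appendix B proves (c). □

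### 3.5 Specialized Models

Now suppose that the hardest tasks for one model are easy for the other. A deep price cut then sends the budget to the rival. The next result does not use (A1)–(A3).

**Theorem 7 (Accuracy ceiling).** *Let $m=2$. Suppose that for $\{j,h\}=\{1,2\}$, in both orders, and every $y>0$,*

$$\sup_{0\le x_h\le y}\frac{H_j(x)}{\partial_hf(x)}\longrightarrow0\qquad(x_j\to\infty). \tag{13}$$

*For every $\varepsilon>0$ there is $R$ such that, for all large $B$, every correlated equilibrium has both prices in $[B/R,RB]$ with probability at least $1-\varepsilon$. On that event the failure rate is at least $F(R,R)>0$.*

*Proof.* Let $W_j=B/p_j$, so that $x_j=s_jW_j$. By (2),

$$s_j\le\frac{H_j(x)}{W_h\,\partial_hf(x)}. \tag{14}$$

By (13) and continuity, there is $C$ with $H_j/\partial_hf\le C$ whenever $x_h\le1$. Put $y_0=C+2$. The choice $W_h=y_0$ guarantees $s_h>1/y_0$. Otherwise $x_h\le1$, and (14) would give $s_1+s_2\le(C+1)/y_0<1$.

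Next, suppose $W_h$ has a limit in $(0,\infty)$ while $W_j$ tends to $0$ or $\infty$. Then $s_j\to0$. Indeed, if $s_j$ stayed bounded away from zero along a subsequence, $x_j$ would tend to $0$ or $\infty$ with $x_h$ bounded, and the right side of (14) would vanish.

Given equilibria with $B\to\infty$, pass as in Section 3.2 to an almost sure limit $(W,s)$, with $W\in[0,\infty]^2$. Let $A_j$ be the event that $W_j\in\{0,\infty\}$. The preceding paragraph gives $s_j=0$ on $A_j\setminus A_h$, so

$$\mathbb E[s_1;A_1]+\mathbb E[s_2;A_2]=\mathbb P(A_1\cap A_2).$$

Let provider $h$ switch to the price $B/y_0$ whenever its recommended $W_h$ is outside $[1/R,R]$. Its margin tends to one, and its share tends to one on $A_j$. Letting $B\to\infty$ and then $R\to\infty$ gives

$$\mathbb E[s_h;A_h]\ge\mathbb P(A_1\cap A_2)+\mathbb P(A_h\setminus A_j)/y_0.$$

Summing over $h$ forces $\mathbb P(A_1\cup A_2)=0$. Every limit law is thus concentrated on $(0,\infty)^2$, which proves the claim. □

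## 4 Gaussian Dependence

Let $G_j$ be the distribution function of $\Lambda_j$. Assume it is continuous and strictly increasing on $(0,\infty)$. Assume also that it is regularly varying at zero with index $\kappa_j>0$, meaning $G_j(r\varepsilon)/G_j(\varepsilon)\to r^{\kappa_j}$ as $\varepsilon\downarrow0$. Model $j$ alone then has scaling exponent $\kappa_j$. A Gaussian copula sets

$$\Lambda_j=\lambda_j(Z_j),\qquad\lambda_j=G_j^{-1}\circ\bar N,\qquad Z\sim\mathcal N(0,\Sigma),$$

where $\bar N$ is the standard normal upper tail and $\Sigma$ is a nonsingular correlation matrix.

**Theorem 8 (Transition at independence).**

*(a) If all off-diagonal entries of $Q=\Sigma^{-1}$ are negative, then (A1)–(A3) hold with $I(a)=\sum_{i,j}Q_{ij}\sqrt{\kappa_i\kappa_ja_ia_j}$.*

*(b) Let $m=2$, $\kappa_1\ge\kappa_2$, and let the correlation satisfy $0<|\rho|<1$. Put $d=\rho\sqrt{\kappa_1\kappa_2}$ and $\sigma^2=1-\rho^2$. Along every sequence of correlated equilibria with $B\to\infty$, $-\log F(x(p))/\log B$ converges in probability to*

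$$\begin{cases}0,& d<0,\\[2pt] (\kappa_1+\kappa_2-2d)/\sigma^2,&0<d\le\kappa_2,\\[2pt] \kappa_1\sigma^2\big/\big[\sigma^2+(\rho\sqrt{\kappa_1}-\sqrt{\kappa_2})^2\big],&\kappa_2<d\le\kappa_2+\sigma^2,\\[2pt] (\kappa_2+\sigma^2)/\rho^2,& d>\kappa_2+\sigma^2.\end{cases} \tag{15}$$

*In the first case Theorem 7 applies. In the second, the limit equals the at-cost exponent.*

*Proof.* Appendix C proves (a) and verifies (13) when $\rho<0$. For $\rho>0$,

$$I(a)=\kappa_1a_1+\big(\rho\sqrt{\kappa_1a_1}-\sqrt{\kappa_2a_2}\big)^2/\sigma^2,\qquad \partial_jI(\mathbf 1)=(\kappa_j-d)/\sigma^2.$$

If $d\le\kappa_2$, convexity gives $a^*=\mathbf 1$, so $\eta=1$ and $K=I(\mathbf 1)$. Otherwise $a^*=(1,\rho^2\kappa_1/\kappa_2)$ and $K=\kappa_1$. For $a\ge\mathbf 1$, submodularity gives $I(a\wedge a^*)\le I(a)$, so we may take $a_1=1$ when computing $\eta_2$. Thus

$$\eta=\min_{z\ge1}\big[z^2+(\rho\sqrt{\kappa_1}-z\sqrt{\kappa_2})^2/\sigma^2\big].$$

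The unconstrained minimum is $\rho^2\kappa_1/(\kappa_2+\sigma^2)$, attained at $z=d/(\kappa_2+\sigma^2)$. Comparing this point with $1$ and applying Theorem 1 gives the last two cases. □

Part (a) includes every one-factor model with loadings in $(0,1)$. The marginal assumptions include the family

$$F_j(x)=(1+x/\tau_j)^{-\kappa_j}\exp\big(-\alpha_jx/(\tau_j+x)\big)$$

of Anonymous (2027). For independent members with $\alpha_j>\kappa_j$, that paper's Theorem 3 gives equilibria that converge to the zero-cost equilibrium as $c/B\to0$. Their failure rate has a positive limit. With the same two marginals and any $\rho>0$, (15) makes failure vanish polynomially in every sequence of equilibria. As $\rho\downarrow0$, the exponent tends to $\kappa_1+\kappa_2$.

Negative correlation has opposite effects at fixed and strategic prices. It gives $F(x)\le F_1(x_1)F_2(x_2)$, so at-cost failure is at most $B^{-\kappa_1-\kappa_2+o(1)}$, yet the equilibrium exponent is zero.

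The last case of (15) does not depend on $\kappa_1$. For example, with $\kappa_2=0.5$ and $\rho=0.8$, the buyer's exponent is $43/32$ for every $\kappa_1\ge2.32$. Beyond that point, repricing absorbs every improvement in the leader's exponent.

## 5 Related Work

**Test-Time Scaling.** Schaeffer et al. (2025) trace power laws in repeated sampling to the lower tail of per-task success rates. Kim et al. (2025) and Chen (2026) measure shared failures and their consequences for combining models. Goel et al. (2026) derive shared failures from the absence of ensemble arbitrage, taking prices as given. Our results run in the other direction, from shared failures to prices.

**Competition and Model Quality.** The closest work is Anonymous (2027), from which we take the pricing game, the function $H_j$, and the question of harmful upgrades. Jagadeesan et al. (2023) show that better representations can lower welfare under competition. Artola Velasco et al. (2026) study providers that choose test-time effort. Dasaratha et al. (2025) express the prices of combinable prediction models through their biases and covariances, so the principle that differentiation supports prices is already present there. Huang et al. (2026) obtain a unique price equilibrium for inference under constant-expenditure logit demand. Borodin et al. (2015) and Chaudhury et al. (2026) study existence and efficiency or stability with budget-constrained buyers. To our knowledge, no earlier result determines the equilibrium scaling exponent for dependent verifiable models.

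The leader's behavior is a form of classical limit pricing. Jann and Schottmüller (2015) show that undercutting also disciplines correlated equilibria in Bertrand competition with identical goods. Randomized deviations such as the one following (12) are standard in efficiency proofs (Syrgkanis and Tardos, 2013).

**Multivariate Tails.** Wadsworth and Tawn (2013) introduced direction-dependent tail exponents analogous to $\Phi$ and related their derivatives to local tail indices, as in (A3). De Valk (2016) developed the large deviation formulation. The Gaussian rate function is known in this literature. Appendix C derives the precise statements that the pricing argument needs.

## 6 Discussion and Conclusion

Under (A1)–(A3), two exponents of the equal-sampling experiment determine what a large budget buys. The joint failure curve gives the at-cost exponent $K$, and the runner-up's success rate on unsolved tasks gives the fraction $1/\eta$ of it that reaches the buyer. An evaluation of each model in isolation does not determine either number. Shared difficulty is usually counted as a cost of model similarity, but in this market it also gives providers a reason to cut prices.

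The results are asymptotic, and we claim no uniformity as $\rho\to0$. They do not rule out reversals at a given budget, or changes in failure by factors $B^{o(1)}$. For randomized equilibria, Theorem 1 describes typical prices, and rare high prices could make expected failure decay more slowly. We assume linear prices and a fully spent budget, and the ceiling theorem covers two providers. We have not estimated the exponents from data. Doing so for current models would indicate whether their markets are contested on the tasks that remain unsolved.

## A Proof of Lemma 2

**Part (a).** Put $\Psi_j=\Phi+\eta_j(\cdot)$. By (A1), the minima in (3) are finite and attained, and $\Phi(v)>0$ for $v\neq0$. Both $\Phi$ and $\Psi_j$ are nondecreasing, and they inherit homogeneity and subadditivity from $I$. They are therefore convex. They are also Lipschitz, since $\Phi(v)\le\Phi(w)+\|v-w\|_\infty\Phi(\mathbf 1)$ and likewise for $\Psi_j$.

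Two distinct minimizers for $\Phi(v)$ would be linearly independent, and (A2) would make their midpoint better. Submodularity of $\Phi$ follows by taking the join and meet of minimizers. The bound $\eta_j(v)\ge v_j$ is immediate.

For $v\le w$, let $a$ attain $\Phi(v)$ and $b$ attain $\Psi_j(w)$. Since $a\wedge b\ge v$ and $a\vee b\ge w$,

$$\Psi_j(v)+\Phi(w)\le I(a\wedge b)+b_j+I(a\vee b)\le\Phi(v)+\Psi_j(w).$$

Hence $\eta_j(v)\le\eta_j(w)$.

**Part (b).** It suffices to show, for $i\in\{0,1\}$, that

$$-t^{-1}\log\mathbb E[\Lambda_j^{\,i}e^{-\Lambda\cdot x}]\longrightarrow\min_{a\ge v}\,[I(a)+ia_j].$$

To bound the expectation below, let $a$ be a minimizer and put $b=a+\varepsilon a^*$. Then $b>v$ in every coordinate and $I(b)\le I(a)+\varepsilon K$. When $Y/t$ lies in a small ball around $b$, we have $\Lambda_j=e^{-Y_j}$ and $\Lambda\cdot x\to0$ uniformly. Apply the lower bound in (A1), shrink the ball, and let $\varepsilon\downarrow0$.

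To bound it above, note that $Y_h<t(v_h-\varepsilon)$ implies $\Lambda_hx_h\ge e^{\varepsilon t/2}$ for large $t$. These events contribute $O(e^{-Nt})$ for every $N$. So does the event $\Lambda_j>e^{\varepsilon t}$, because all moments are finite. Elsewhere $Y/t\ge v-\varepsilon\mathbf 1$ and $\Lambda_j\le e^{\varepsilon t-Y_j}$. For closed $A$ and continuous $\psi\ge0$, Varadhan's upper bound gives

$$\limsup t^{-1}\log\mathbb E[e^{-t\psi(Y/t)};\,Y/t\in A]\le-\min_A(I+\psi)$$

(Dembo and Zeitouni, 1998, Section 4.3). Apply it with $\psi(a)=ia_j$, and let $\varepsilon\downarrow0$ using part (a). □

## B Leaders and Upgrades

### B.1 Proof of Lemma 5

The constraints $a_h\ge1$ for $h\ne1$ are slack at $a^*$. By convexity, $a^*$ minimizes $I$ over all of $\{a_1\ge1\}$. Homogeneity gives (a).

Let $w=(r,1,\dots,1)$, where $r\le1$ is close enough to one that $ra^*\ge w$. Then $\Phi(w)=Kr$. We claim that whenever $a_1\ge r$ and $h\ne1$,

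$$I(a)+\max(a_h,1)\ge Kr+\min_{k\ne1}\eta_k(w). \tag{16}$$

If $a\ge w$, this follows from (3). Otherwise move along the segment from $a$ to $ra^*$ and stop at the first point $b\ge w$. The first coordinate is at least $r$ throughout, so some follower has $b_k=1$. By (a), $I(ra^*)\le I(a)$, and convexity gives $I(b)\le I(a)$. Thus $I(a)+1\ge I(b)+b_k\ge Kr+\eta_k(w)$, proving (16). Taking $r=1$ and rescaling gives (b).

For (c), choose a follower $h$ with $\eta_h=\eta$, and $b\ge\mathbf 1$ with $I(b)+b_h=K+\eta$. For small $\theta>0$, put

$$a=(1-\theta)b+\theta a^*/a_h^*,\qquad r=1-\theta+\theta/a_h^*<1.$$

Then $a_1\ge r$ and $a_h\ge1$. Convexity gives $I(a)+a_h\le Kr+(1-\theta)\eta+\theta<Kr+\eta$. By (16), part (c) holds for all $r<1$ close to one. Monotonicity extends it to every $r\in[0,1)$. □

### B.2 Proof of Theorem 6(c)

Take the Gaussian duopoly with $\kappa_1=\kappa_2=\kappa$ and correlation $\rho$. Its equilibrium exponent is $2\kappa/(1+\rho)$ by (15), and $\Phi(e_2)=\kappa$. For $\theta\in(0,1)$, define the upgrade

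$$\tilde\Lambda_1=\Lambda_1\exp\big((1-\theta)(Y_1-\rho^2Y_2)^+\big).$$

Moments remain finite because $\tilde\Lambda_1\le\max(\Lambda_1,1)$. The new difficulty is $\tilde Y_1=Y_1-(1-\theta)(Y_1-\rho^2Y_2)^+$. This change is a homogeneous homeomorphism of the quadrant, so (A1) holds with

$$\tilde I(a)=I\big(a_1+(\theta^{-1}-1)(a_1-\rho^2a_2)^+,\ a_2\big).$$

The function $I(r,1)$ is strictly convex, with derivative zero at $r=\rho^2$. Hence $\omega(r)=\tilde I(r,1)$ also has a strictly increasing derivative. Since $\tilde I(a)=a_2\,\omega(a_1/a_2)$, extended continuously to the boundary, $\tilde I$ is strictly subadditive on linearly independent pairs. It is submodular because $\partial_1\tilde I=\omega'(a_1/a_2)$ decreases in $a_2$. Thus (A2) holds.

The point $(1,\rho^{-2})$ gives $\tilde K\le\kappa/\rho^2$ and $\tilde K+\tilde\eta_2\le(\kappa+1)/\rho^2$. Let $a\ge\mathbf 1$ attain the minimum defining $\tilde\eta_2$. Because $I(b)\ge\kappa b_1$ for all $b$, the second bound forces $(a_1-\rho^2a_2)^+=O(\theta)$. Therefore $\tilde\eta_2\ge a_2\ge\rho^{-2}-O(\theta)$. For small $\theta$, provider 1 is the leader, so (A3) is not required, and $\tilde K/\tilde\eta\le\kappa+O(\theta)$. Theorem 6(b) gives the matching lower bound. □

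## C Gaussian Copulas

We use two standard facts (Bingham et al., 1987): $G_j^{-1}$ is regularly varying with index $1/\kappa_j$, and convergence in the definition of regular variation is locally uniform. Together with the normal tail asymptotics, they give, as $z\to\infty$,

$$-\log\lambda_j(z)\sim\frac{z^2}{2\kappa_j},\qquad\frac{\lambda_j(z+r/z)}{\lambda_j(z)}\to e^{-r/\kappa_j}\ \text{ locally uniformly in }r. \tag{17}$$

### C.1 The Rate Function

Suppose $Q$ has negative off-diagonal entries. The vector $Z/\sqrt{2t}$ satisfies a large deviation principle with speed $t$ and rate $z^\top Qz$. By (17), $Y_j/t$ is a function of this vector that converges locally uniformly to $(z_j^+)^2/\kappa_j$. Exponential equivalence and contraction (Dembo and Zeitouni, 1998, Section 4.2) give (A1), with $I(a)$ equal to the minimum of $z^\top Qz$ subject to $z_j^+=\sqrt{\kappa_ja_j}$ for all $j$.

The signs of $Q$ give $z^\top Qz>(z^+)^\top Qz^+$ unless $z=z^+$. This proves the formula in Theorem 8(a). Each term $-\sqrt{a_ia_j}$ is submodular. It is also subadditive, with equality at $a,b$ only if $a_ib_j=a_jb_i$. Summing over pairs proves (A2).

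### C.2 Regularity

Let $x$ have growth rate $v\ne0$ at scale $t$. Let $a$ attain $\Phi(v)$, and put $z_j^*=\sqrt{\kappa_ja_j}$. Every $z_j^*$ is positive: if $z_j^*=0$, then $(Qz^*)_j<0$, and increasing that coordinate would lower the rate. Set $g=\nabla I(a)$, so that $g_j=\kappa_j(Qz^*)_j/z_j^*$.

Optimality gives $g\ge0$ and $g\cdot(a-v)=0$. Convexity and homogeneity give $g\cdot b\le I(b)$ for all $b$, with equality at $a$. Thus $g\cdot v=\Phi(v)$ and $g\cdot w\le\Phi(w)$ for all $w\ge0$. It remains to show that $H(x)\to g$.

The point $z^*$ uniquely minimizes $z^\top Qz$ subject to $(z_j^+)^2\ge\kappa_jv_j$ for all $j$. Apply the upper-bound argument of Appendix A to $Z/\sqrt{2t}$. It shows that the complement of any fixed neighborhood of $z^*$ contributes $o(F(x))$ to $F(x)$. Hence some $\varepsilon_t\to0$ makes the region $|Z/\sqrt{2t}-z^*|\le\varepsilon_t$ contribute $(1-o(1))F(x)$.

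Fix $\tau\in\mathbb R^m$, and translate this region by adding $\kappa_j\tau_j/(z_j^*\sqrt{2t})$ to each $Z_j$. Uniformly on the region, the translation multiplies the Gaussian density by $e^{-g\cdot\tau+o(1)}$. By (17), it multiplies $\Lambda_j$ by $e^{-\tau_j+o(1)}$. Writing $xe^\tau=(x_je^{\tau_j})_j$, we obtain

$$F(xe^{\tau-\varepsilon\mathbf 1})\ge e^{-g\cdot\tau+o(1)}F(x)\qquad\text{for every }\varepsilon>0.$$

It follows that $\limsup[f(xe^\tau)-f(x)]\le g\cdot\tau$ for every $\tau$. The sequence $xe^\tau$ has the same growth rate, and applying this bound to it with $-\tau$ gives the reverse inequality. Thus $f(xe^\tau)-f(x)\to g\cdot\tau$.

Take $\tau=re_j$. Concavity gives $H_j(x)(e^r-1)\ge g_jr+o(1)$ for every real $r$. Letting $r\to0$ from both sides proves $H_j(x)\to g_j$. □

### C.3 Negative Correlation

Let $m=2$ and $\rho<0$. By symmetry, it suffices to show that $\partial_2f\to\infty$ and $H_1$ stays bounded as $x_1\to\infty$. All bounds below are uniform in $x_2\in[0,y]$. Define

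$$k(s)=e^{-s^2/(2\sigma^2)-x_2\lambda_2(s)},\qquad \mu(z)=\frac{e^{-z^2/(2\sigma^2)}}{2\pi\sigma}\int e^{\rho zs/\sigma^2}k(s)\,ds.$$

With $z_\varepsilon=\lambda_1^{-1}(\varepsilon)$, put

$$M(\varepsilon)=\mathbb E[e^{-x_2\Lambda_2};\,\Lambda_1\le\varepsilon]=\int_{z_\varepsilon}^\infty\mu(z)\,dz.$$

Conditional on failure, $\Lambda_1>2\varepsilon$ has probability at most $e^{-\varepsilon x_1}/M(\varepsilon)$. So $Z_1\to\infty$ in conditional probability. Given failure and $Z_1=z>0$, the density of $Z_2$ is proportional to $e^{\rho zs/\sigma^2}k(s)$. For any fixed $A$, the probability that $Z_2>-A$ is therefore at most

$$e^{\rho z/\sigma^2}\int_{-\infty}^{\infty}k\ \Big/\int_{-\infty}^{-A-1}k,$$

which vanishes as $z\to\infty$. Thus $\Lambda_2\to\infty$ in conditional probability, and its conditional mean $\partial_2f$ diverges.

The function $\log\mu(z)+z^2/(2\sigma^2)$ is convex, and its derivative at zero is uniformly bounded. Hence $(\log\mu)'(z)\ge-C(1+z)$ for $z\ge0$. Put $\delta=z_\varepsilon-z_{2\varepsilon}$. Since $\bar N(z+\delta)\le e^{-z\delta}\bar N(z)$ and $G_1(2\varepsilon)/G_1(\varepsilon)\to2^{\kappa_1}$, we have $\delta=O(1/z_{2\varepsilon})$ as $\varepsilon\downarrow0$. Consequently $\mu(z)\le C'\mu(z+\delta)$ on $[z_{2\varepsilon},z_\varepsilon]$.

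Integrating gives $M(2\varepsilon)\le C''M(\varepsilon)$ for small $\varepsilon$, and hence for all $\varepsilon$ after enlarging $C''$. The identity $F(x)=\int_0^\infty e^{-r}M(r/x_1)\,dr$ then gives $F(x_1/2,x_2)\le C''F(x)$. By concavity,

$$H_1(x)\le2\,[f(x)-f(x_1/2,x_2)]\le2\log C''.$$

This proves (13). □

## D Further Examples

**Log-Concave Difficulty.** Assume (A1) and (A2), and let $\log\Lambda$ have a log-concave density. Integrating a jointly log-concave function over some of its variables preserves log-concavity (Prékopa, 1973), so $\tau\mapsto f(xe^\tau)$ is convex. If $x$ has growth rate $v$, then for every $w\ge0$,

$$H(x)\cdot(w-v)\le\frac{f(xe^{t(w-v)})-f(x)}t\le\Phi(w)-\Phi(v)+o(1).$$

The choice $w=v+\mathbf 1$ bounds $H(x)$, and every limit point is a subgradient. Thus (A3) holds.

**A Common Difficulty Factor.** Let $\Lambda_j=\Lambda_0\xi_j$. Suppose the distribution function of $\Lambda_0$ is regularly varying at zero with index $\kappa>0$, and $\xi\in[1/C,C]^m$ is independent of $\Lambda_0$. Then $I(r\mathbf 1)=\kappa r$ and $I$ is infinite off the diagonal. Hence (A1) and (A2) hold, with $\Phi(v)=\kappa\max_jv_j$ and $\eta=1$.

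The log-log slope of the failure curve of $\Lambda_0$ tends to $-\kappa$, by Karamata's Tauberian and monotone density theorems (Bingham et al., 1987). The quantity $-S(x)$ is a weighted average of this slope at the points $\xi\cdot x$, so $S(x)\to\kappa$ as $\max_jx_j\to\infty$. Also $H_j/S\le C^2x_j/\max_hx_h$. Every limit of $H(x)$ therefore sums to $\kappa$ and is supported on the largest coordinates of $v$. This proves (A3), and Theorem 1 gives the buyer the full exponent $\kappa$.
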